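# Unmanipulable Borel Tests Must Use Category

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dekel and Feinberg (2005) expose an uninformed forecaster by making him predict a category I set of outcomes. We prove a converse. Consider a Borel test on binary sequences that passes the true expert with probability 1. An uninformed forecaster can pass it with probability 1 at every realization, unless some prediction $P$ has an acceptance set that is category I in a Cantor set on which $P$ is everywhere positive. The test may use the entire predicted distribution, and no continuity is assumed. In particular, every such test whose rejections eventually stabilize can be manipulated. This determines exactly the topological complexity that unmanipulable Borel tests require, and it is false for non-Borel tests. We also treat Borel tests with stable rejections that may fail the expert. For these, the expert's worst-case advantage over an uninformed forecaster is bounded by the largest marginal gain from misreporting. **JEL Classification:** C12, C72, D82

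## 1 Introduction

Dekel and Feinberg (2005, 2006) asked whether a tester with no prior can distinguish an expert, who knows the distribution of a stochastic process, from a non-expert who chooses his prediction at random. Their *category tests* accept a prediction $P$ only on a category I set of $P$-probability 1.¹ They showed that a suitable lottery over such tests cannot be manipulated. Olszewski and Sandroni (2009a) then found an explicit deterministic category test that fails every randomized prediction outside a category I set.

These results leave open whether category is a convenient device or the reason that testing is possible. The question matters because rejection in such a test is not a conclusion to which the tester converges. She would prefer a procedure that issues a provisional verdict each period, that discredits a forecaster only when this verdict settles on "fail", and that never discredits the expert.

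We show that every Borel procedure of this kind can be manipulated with probability 1 at every realization (Proposition 3). More generally, a Borel test that passes the expert and cannot be manipulated must contain a category test. For some prediction $P$, it accepts only a category I part of a Cantor set on which $P$ is everywhere positive (Proposition 2).

The boundary is exact. A class of Borel acceptance sets closed under continuous preimages admits such a test if and only if it has a member that is not a $G_\delta$ set (Proposition 5). If acceptance sets are $F_\sigma$ and every randomized prediction fails for sure somewhere, then one Cantor set serves for all predictions, and failure is generic on it (Proposition 6).

The tester can also escape by failing the expert with small probability, as the finitely determined tests of Dekel and Feinberg do. For Borel tests with stable rejections, this route necessarily distorts the expert's incentives. If a lie of total variation size $s$ never gains him more than $\eta s$, then the non-expert can match the expert's worst-case passing probability up to $\eta$ and an arbitrarily small error (Proposition 7).

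Most earlier manipulation theorems restrict the part of the prediction that the tester reads. This is so for calibration (Foster and Vohra (1998), Lehrer (2001)) and for future-independent tests (Olszewski and Sandroni (2008)). It is also so for Borel tests that use only the forecasts made along the realized path (Shmaya (2008)). Our tester may read everything. The closest results therefore concern tests that accept in finite time, whose acceptance sets are open; see Sandroni (2003) and Olszewski and Sandroni (2009a, 2009b). Those follow from one application of a minimax theorem, which does not reach $G_\delta$ sets.

The idea of the proof is as follows. A stable rejection set is a countable union of closed sets, and the minimax theorem lets the non-expert avoid any one of them. But adjusting his prediction to avoid the second may change the first completely. He therefore commits at each stage only to a *set* of predictions, chosen so that it still contains a good answer to every distribution. Since countably many distributions can be mixed into one, such a set can always be narrowed further. This allows infinitely many applications of the minimax theorem, none of which disturbs the earlier ones.

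¹ A set is category I in $K$ if it is a countable union of sets that are nowhere dense in $K$. A $G_\delta$ set is a countable intersection of open sets, and an $F_\sigma$ set is a countable union of closed sets.

## 2 Tests, verdicts and manipulation: definitions

Let $\Omega=\{0,1\}^{\mathbb N}$. Let $\Delta(\Omega)$ be the compact space of probability measures on $\Omega$ with the weak\* topology. A *test* assigns to each prediction $Q\in\Delta(\Omega)$ an acceptance set $t(Q)\subset\Omega$. It is *Borel* if $\{(Q,\omega)\mid\omega\in t(Q)\}$ is a Borel set. It *passes the expert* if

$$P(t(P))=1\quad\text{for every }P\in\Delta(\Omega).\tag{1}$$

A randomized prediction $\mu\in\Delta(\Delta(\Omega))$ passes at $\omega$ with probability

$$\pi_\mu(\omega)=\mu(\{Q\mid\omega\in t(Q)\}).\tag{2}$$

As in Dekel and Feinberg (2005), the test can be *manipulated* if some $\mu$ has $\pi_\mu(\omega)=1$ for all $\omega$.

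Suppose that, on receiving $Q$, the tester labels every finite history "pass" or "fail". She rejects the forecaster if the label is "fail" from some date on. The acceptance sets obtained in this way are exactly the $G_\delta$ sets.² We therefore say that $t$ has *stable rejections* if every $t(Q)$ is a $G_\delta$ set. This class includes tests that accept in finite time, tests that reject in finite time, and all tests whose provisional verdicts converge at every realization. No bound on the time of convergence is imposed.

A nonempty closed set $K$ is *$P$-supported* if $P(K\cap C)>0$ for every cylinder $C$ that meets $K$. We say that $t$ *uses category at $P$* if

$$t(P)\cap K\ \text{ is category I in }K,\ \text{ for some }P\text{-supported }K.\tag{3}$$

Under (1), such a $K$ has no isolated point, since that point would be an atom of $P$ and so would lie in $t(P)$. Thus $K$ is a Cantor set. Conditional on the positive-probability event $K$, the forecaster is predicting a category I set of probability 1.

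We use five results from descriptive set theory. Here $X$ is a Polish space, and the numbers refer to Kechris (1995).

- **(D1)** Countably many Borel subsets of $X$ can be made clopen in a finer Polish topology with the same Borel sets (13.1, 13.3).
- **(D2)** A Borel subset of $X\times\Omega$ whose sections over $X$ are closed has a Borel projection on $X$ (18.18).
- **(D3)** A Borel subset of $X\times\Omega$ whose sections over $X$ are $F_\sigma$ is a countable union of Borel sets with closed sections (Saint Raymond; 35.46).
- **(D4)** Let $Y$ be compact metric. Let $\mathcal F$ be a Borel family of closed subsets of $Y$ that contains all closed subsets of its members. Suppose that each section over $X$ of a Borel set $A\subset X\times Y$ is covered by countably many members of $\mathcal F$. Then $A$ is covered by countably many Borel sets all of whose sections belong to $\mathcal F$ (Burgess and Hillard; 35.43).
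- **(D5)** If a Borel subset of $\Omega$ cannot be covered by countably many members of a given family of closed sets, then it contains a $G_\delta$ set with the same property (Solecki (1994)).

² This is the standard description of refutation in the limit; see Kelly (1996).

## 3 A preliminary result on closed null sets

The next lemma contains the main construction. Its hypothesis is that a forecaster who knows $P$ can avoid a certain set almost surely. Its conclusion is that he can do so knowing nothing.

**Lemma 1** *Let $X$ be a Polish space. Let $B_1,B_2,\dots\subset X\times\Omega$ be Borel sets with closed sections $B_k(x)$, and put $B(x)=\bigcup_kB_k(x)$. Suppose that for every $P\in\Delta(\Omega)$ there is $x\in X$ with $P(B(x))=0$. Then there is a Borel probability measure $\rho$ on $X$ such that*

$$\rho(\{x\mid\omega\in B(x)\})=0\quad\text{for every }\omega\in\Omega.\tag{4}$$

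**Proof.** There are countably many clopen sets $O\subset\Omega$. By (D2), each set

$$X_{k,O}=\{x\mid B_k(x)\subset O\}$$

is Borel. By (D1) we may assume that all these sets are closed. Fix a complete compatible metric on $X$.

Call $Z\subset X$ *rich* if for every $P$ there is $x\in Z$ with $P(B(x))=0$. Rich sets are nonempty, and $X$ is rich.

*Claim.* Let $Z$ be closed and rich, let $k\ge1$, and let $r>0$. Then there are closed rich sets $Z_1,\dots,Z_m\subset Z$ of diameter at most $r$, clopen sets $O_1,\dots,O_m$, and a probability vector $(p_1,\dots,p_m)$ such that

$$Z_l\subset X_{k,O_l}\ \text{ for all }l,\qquad \sum_l p_l\,1_{O_l}(\omega)\le\tfrac12\ \text{ for all }\omega.\tag{5}$$

To prove the claim, write $Z$ as a countable union of closed sets $Z^j$ of diameter at most $r$. Put $Z^{j,O}=Z^j\cap X_{k,O}$. Whenever $Z^{j,O}$ is not rich, choose $P_{j,O}$ such that $P_{j,O}(B(x))>0$ for every $x\in Z^{j,O}$. Let $P^*$ be a mixture of these countably many measures with positive weights, or any measure if there are none. A point $x$ with $P^*(B(x))=0$ can then belong to $Z^{j,O}$ only if that set is rich.

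Take any $P$. Since $Z$ is rich, some $x\in Z$ has $B(x)$ null for $(P+P^*)/2$. The set $B_k(x)$ is closed and $P$-null, so it lies in a clopen set $O$ with $P(O)<1/2$. Then $x\in Z^{j,O}$ for some $j$, and this $Z^{j,O}$ is rich.

Hence the open sets $\{P\mid P(O)<1/2\}$, taken over the rich sets $Z^{j,O}$, cover $\Delta(\Omega)$. Choose a finite subcover, and denote the corresponding sets by $Z_l$ and $O_l$ for $l\le m$.

Consider the zero-sum game in which one player picks $l$, the other picks $\omega$, and the first pays $1_{O_l}(\omega)$. The sets $O_l$ depend on finitely many coordinates, so this is a finite game. Against every mixed strategy $P$, some $l$ pays less than $1/2$. The minimax theorem gives the vector in (5), which proves the claim.

Now choose a sequence $k(1),k(2),\dots$ in which every positive integer occurs infinitely often. We define a random decreasing sequence of closed rich sets, starting from $Z(0)=X$. Given $Z(n-1)$, apply the claim with $k=k(n)$ and $r=2^{-n}$. Draw $l$ with probability $p_l$, and set $Z(n)=Z_l$ and $O(n)=O_l$.

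By completeness, $\bigcap_nZ(n)$ is a single point $x$. This point depends continuously on the sequence of draws, so its law $\rho$ is a Borel probability measure.

Fix $\omega$ and $k$. If $\omega\in B_k(x)$, then $\omega\in O(n)$ at every stage with $k(n)=k$. By (5), at each such stage this has conditional probability at most $1/2$ given the earlier draws. There are infinitely many such stages, so $\omega\in B_k(x)$ has probability 0. Summing over $k$ gives (4). ■

## 4 Manipulable Borel tests

**Proposition 2** *Let $t$ be a Borel test that passes the expert and cannot be manipulated. Then $t$ uses category at some prediction. Moreover, for every $P_0\in\Delta(\Omega)$ it uses category at some $P\ge P_0/2$.*

**Proof.** Let $X=\{P\in\Delta(\Omega)\mid P\ge P_0/2\}$, a compact set. Suppose that $t$ uses category at no $P\in X$. We show that $t$ can be manipulated.

First fix $P\in X$. Call a set *small* if it is covered by countably many closed $P$-null sets. We claim that $\Omega\setminus t(P)$ is small.

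Otherwise, by (D5), it contains a $G_\delta$ set $G$ that is not small. Remove from $G$ all cylinders $C$ for which $G\cap C$ is small. The part removed is small, so the remainder $G'$ is a nonempty $G_\delta$ set. Let $K$ be its closure. If a cylinder $C$ meets $K$, then it meets $G'$. Hence $G\cap C$ is not small, and neither is $G'\cap C$. The closed set $K\cap C$ therefore has positive probability, and $K$ is $P$-supported. But $G'$ is a dense $G_\delta$ subset of $K$ that is disjoint from $t(P)$. So (3) holds, a contradiction.

Next we choose the covers measurably in $P$. Let $Y=\Delta(\Omega)\times\Omega$. Let $\mathcal F$ consist of the closed sets $F\subset Y$ such that

$$(\delta_P\otimes P)(F)=0\quad\text{for all }P\in\Delta(\Omega).\tag{6}$$

The left side of (6) is upper semicontinuous in $(F,P)$, and $\Delta(\Omega)$ is compact. So the sets $F$ for which it is at least $1/m$ for some $P$ form a closed family, and $\mathcal F$ is Borel. Clearly $\mathcal F$ contains all closed subsets of its members.

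By the first step, (D4) applies to

$$A=\{(P,(P,\omega))\mid P\in X,\ \omega\notin t(P)\}.$$

It gives Borel sets $A_k$ that cover $A$ and have sections in $\mathcal F$. Put $B_k=\{(P,\omega)\in X\times\Omega\mid(P,(P,\omega))\in A_k\}$. These are Borel sets with closed sections, and for every $P\in X$,

$$\Omega\setminus t(P)\subset\bigcup_kB_k(P),\qquad P(B_k(P))=0\ \text{ for all }k.\tag{7}$$

Finally, for any $P'\in\Delta(\Omega)$, the prediction $P=(P'+P_0)/2$ lies in $X$ and satisfies $P'(B_k(P))=0$ for all $k$. Lemma 1 therefore applies. By (4) and (7), the measure it provides manipulates $t$. ■

The condition is necessary but not sufficient. The calibration test uses category at the fair coin, and it can be manipulated.

**Proposition 3** *Every Borel test with stable rejections that passes the expert can be manipulated.*

**Proof.** If $K$ is $P$-supported, then (1) makes $t(P)\cap K$ dense in $K$. A dense $G_\delta$ subset of $K$ is not category I in $K$. So $t$ uses category nowhere, and Proposition 2 applies. Alternatively, apply (D3) to the rejection sets and use Lemma 1 directly. ■

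**Remark 4** *Proposition 3 limits how fast evidence against a non-expert can accumulate. Let $M_n(Q,\omega)\ge0$ be Borel, depend on $\omega$ only through its first $n$ outcomes, and have $Q$-expectation at most 1. An example is the likelihood ratio of any rival distribution chosen as a Borel function of $Q$. Let $a_n(Q)\to\infty$ be positive Borel thresholds, growing as slowly as the tester likes. The event "$M_n<a_n$ infinitely often" is a $G_\delta$ set, and by Markov's inequality it has $Q$-probability 1. Hence some randomized prediction secures this event with probability 1 at every realization.*

We now show that Proposition 3 is sharp. The test $t^-$ below is a variant of the test of Olszewski and Sandroni (2009a).

**Proposition 5** *(a) Let $\Gamma$ be a class of Borel subsets of $\Omega$ that is closed under preimages by continuous maps $\Omega\to\Omega$. An unmanipulable Borel test that passes the expert and has all its acceptance sets in $\Gamma$ exists if and only if some member of $\Gamma$ is not a $G_\delta$ set.*

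*(b) There is an unmanipulable Borel test that passes the expert, each of whose acceptance sets is the union of a $G_\delta$ set and one fixed countable set.*

*(c) There is an unmanipulable non-Borel test with stable rejections that passes the expert. The continuum hypothesis is not needed for this.*

**Proof.** Let $D$ be the countable set of realizations with finitely many 1's. Let $N_k(\omega)$ be the date of the $k$th 1, or $\infty$ if there is none. Let $g_Q(k)$ be the least $m$ with $Q(m<N_k<\infty)\le2^{-k}$. Define the Borel tests

$$\begin{aligned}t^-(Q)&=D\cup\{\omega\mid N_k(\omega)\le g_Q(k)\text{ for all large }k\},\\ t^+(Q)&=D\cup\{\omega\mid N_k(\omega)\le g_Q(k)\text{ for infinitely many }k\}.\end{aligned}\tag{8}$$

Both pass the expert, by the Borel–Cantelli lemma. The sets $t^-(Q)$ are $F_\sigma$, and the sets $t^+(Q)$ have the form required in (b).

Given $\mu$, choose $h(k)$ with $\mu(\{Q\mid g_Q(k)>h(k)\})\le2^{-k}$. Then $\mu$-almost every $Q$ has $g_Q(k)\le h(k)$ for all large $k$. Such a $Q$ fails both tests at every $\omega\notin D$ that has $N_k(\omega)>h(k)$ for all $k$. So neither test can be manipulated, and (b) follows.

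In (a), necessity is Proposition 3. For sufficiency, let $E\in\Gamma$ not be a $G_\delta$ set, and let $F$ be any $F_\sigma$ set. By Wadge's lemma (Kechris (1995), 21.14), either $F$ is a continuous preimage of $E$, or $E$ is a continuous preimage of $\Omega\setminus F$. The latter would make $E$ a $G_\delta$ set. So $\Gamma$ contains every $F_\sigma$ set, and $t^-$ is the required test.

Part (c) is proved in the appendix. ■

In Proposition 2 the Cantor set depends on the prediction, and only some predictions need have one. For $F_\sigma$ acceptance sets, an elementary argument gives more. Sure failure at a single realization then implies simultaneous failure on all but a category I part of a fixed Cantor set.

**Proposition 6** *Let $t$ be a Borel test with $F_\sigma$ acceptance sets that passes the expert. Suppose that for every $\mu$ there is $\omega$ with $\pi_\mu(\omega)=0$. Then there is a Cantor set $K$ with the following property. For every $\mu$ there is a dense $G_\delta$ subset $S$ of $K$ such that*

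$$\mu(\{Q\mid S\cap t(Q)=\emptyset\})=1.\tag{9}$$

*In particular, $t(Q)\cap K$ is category I in $K$ for every $Q$.*

**Proof.** By (D3), write $t(Q)=\bigcup_kE_k(Q)$, where the $E_k$ are Borel sets with closed sections. By Fatou's lemma, $\omega\mapsto\mu(\{Q\mid\omega\in E_k(Q)\})$ is upper semicontinuous. Hence $A_\mu=\{\omega\mid\pi_\mu(\omega)>0\}$ is an $F_\sigma$ set.

Let $U$ be the union of the cylinders that are contained in some $A_\mu$. Mixing countably many randomized predictions gives $\mu_0$ with $U\subset A_{\mu_0}$. So $K=\Omega\setminus U$ is nonempty.

Suppose that some $A_\mu\cap K$ were not category I in $K$. Being $F_\sigma$, it would contain $K\cap C$ for a cylinder $C$ that meets $K$. Then $C\subset A_{(\mu+\mu_0)/2}$, so $C\subset U$, a contradiction. Thus every $A_\mu\cap K$ is category I in $K$. By (1), each point $\omega$ lies in $t(\delta_\omega)$ and hence in some $A_\mu$. So $K$ has no isolated points.

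Fix $\mu$, and choose points $\omega_1,\omega_2,\dots\in K\setminus A_\mu$ that are dense in $K$. For $\mu$-almost every $Q$, the closed set $E_k(Q)$ misses $\omega_i$. So for each $j$ there is a cylinder $C_{ijk}\ni\omega_i$ that $E_k(Q)$ meets with $\mu$-probability at most $2^{-i-j}$. Put

$$S=K\cap\bigcap_{j,k}\bigcup_iC_{ijk}.$$

This is a dense $G_\delta$ subset of $K$. For each $k$, the probability that $E_k(Q)$ meets $S$ is at most $2^{-j}$ for every $j$, and so is zero. This gives (9). The last assertion is the case in which $\mu$ is a point mass. ■

### 4.1 Tests that may fail the expert

Finitely determined tests have closed acceptance sets, so their rejections are stable. They avoid Proposition 3 because they pass the expert only with probability $1-\varepsilon$. But an expert who may fail may also gain by misreporting.

A *score* is a Borel function $u:\Delta(\Omega)\times\Omega\to[0,1]$, read as the probability of passing. It has *stable rejections* if $\{\omega\mid u(Q,\omega)<c\}$ is an $F_\sigma$ set for all $Q$ and $c$. The indicator function of a Borel test with stable rejections is an example.³ Write

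$$u(Q,P)=\int u(Q,\omega)\,dP(\omega),\qquad u_\mu(\omega)=\int u(Q,\omega)\,d\mu(Q).$$

Let $d(P,Q)=\sup_E|P(E)-Q(E)|$. A reporting rule $r:\Delta(\Omega)\to\Delta(\Omega)$, which need not be measurable, is *$\eta$-incentive compatible* if

$$u(r(P),P)\ge u(r(Q),P)-\eta\,d(P,Q)\quad\text{for all }P,Q.\tag{10}$$

When $r$ is the identity, (10) says that a cost of $\eta$ per unit of misreporting keeps the expert honest. If every expert has a best report, truthful or not, then a selection of best reports satisfies (10) with $\eta=0$.

**Proposition 7** *Let $u$ be a score with stable rejections. Let $r$ be $\eta$-incentive compatible, where $\eta\ge0$, and let $v=\inf_Pu(r(P),P)$. For every $\delta>0$ there is a randomized prediction $\mu$ such that*

$$u_\mu(\omega)\ge v-\eta-\delta\quad\text{for all }\omega\in\Omega.\tag{11}$$

**Proof.** Put $c=v-\eta-\delta$ and $B(\mu)=\{\omega\mid u_\mu(\omega)<c\}$.

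We first check that $B(\mu)$ is an $F_\sigma$ set. By (D3), for each rational $q\in(0,1]$ the set $\{u<q\}$ is a countable union of Borel sets with closed sections. List all these sets as $E_1,E_2,\dots$, with corresponding rationals $q_1,q_2,\dots$, and define

$$u^n(Q,\omega)=\min\big(\{1\}\cup\{q_j\mid j\le n,\ (Q,\omega)\in E_j\}\big).$$

The functions $u^n$ are Borel, are lower semicontinuous in $\omega$, and decrease to $u$. By Fatou's lemma the averages $u^n_\mu$ are lower semicontinuous, and they decrease to $u_\mu$. Thus $B(\mu)=\bigcup_{n,m}\{u^n_\mu\le c-1/m\}$ is an $F_\sigma$ set.

The set $\{(\mu,\omega)\mid\omega\in B(\mu)\}$ is Borel. By (D3), it is a countable union of Borel sets with closed sections. Lemma 9 in the appendix shows that for every $P$ there is $\mu$ with $P(B(\mu))=0$. So Lemma 1 applies with $X=\Delta(\Delta(\Omega))$.

It gives $\rho$ such that, for each $\omega$, we have $u_\mu(\omega)\ge c$ for $\rho$-almost every $\mu$. Drawing $\mu$ from $\rho$ and then $Q$ from $\mu$ is a randomized prediction that satisfies (11). ■

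In particular, consider a Borel test with closed acceptance sets that passes the expert with probability at least $1-\varepsilon$. Either some expert has no best report at all, or for every $\delta>0$ the non-expert can pass with probability at least $1-\varepsilon-\delta$ at every realization.

**Remark 8** *The coefficient of $\eta$ in (11) cannot be reduced. Fix $\varepsilon\in(0,1)$ and $\eta\in(0,1]$, and let $T_Q(n)=Q(n\le N_1<\infty)$. Put $\tilde u(Q,\omega)=\min\{1,T_Q(N_1(\omega))/\varepsilon\}$ if $N_1(\omega)<\infty$, and $\tilde u(Q,\omega)=1$ otherwise. The score $u=1-\eta+\eta\tilde u$ is upper semicontinuous in $\omega$, so it has stable rejections.*

*The event $\tilde u(P,\cdot)<1$ has $P$-probability less than $\varepsilon$. Reporting $Q$ instead of $P$ raises $\tilde u$ only on this event, and by at most $d(P,Q)/\varepsilon$. So truth-telling satisfies (10), and $v\ge1-\eta\varepsilon$. Yet $T_Q(n)\to0$ for every $Q$, so $\inf_\omega u_\mu(\omega)=1-\eta$ for every $\mu$.*

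³ A score averages over the tester's own randomization separately at each realization. In the random tests of Dekel and Feinberg (2005), the failing realizations may depend on the test that is drawn. Our results do not address that order of quantifiers.

## 5 Appendix

The proof of the next lemma combines a random perturbation, as in Hannan (1957), with an approximately least favorable distribution; compare Grünwald and Dawid (2004). The use of attained suprema in place of compactness in minimax theory goes back to Simons (1972).

**Lemma 9** *Let $u$ be any score, let $r$ satisfy (10), and let $v=\inf_Pu(r(P),P)$. For every $P$ and every $\delta>0$ there is $\mu$ such that $u_\mu\ge v-\eta-\delta$ holds $P$-almost surely.*

**Proof.** Let $\nu_1,\nu_2,\dots$ be the conditional distributions of $P$ on the cylinders of positive probability. Let $L$ be the nonnegative cone of $\ell^1$, with norm $\|\cdot\|$ and unit vectors $e_i$. For $w\in L\setminus\{0\}$ put

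$$P_w=\frac{\sum_iw_i\nu_i}{\|w\|},\qquad a_i(w)=u(r(P_w),\nu_i),\qquad V(w)=\sum_iw_ia_i(w).$$

Then $V(w)=\|w\|\,u(r(P_w),P_w)\ge v\|w\|$. For every event $E$,

$$\|w'\|\,\big(P_{w'}(E)-P_w(E)\big)=\sum_i(w'_i-w_i)\big(\nu_i(E)-P_w(E)\big).$$

Hence $\|w'\|\,d(P_{w'},P_w)\le\|w'-w\|$. Applying (10) to the expert $P_{w'}$ and the lie $P_w$ gives

$$V(w')-V(w)\ge\sum_i(w'_i-w_i)\,a_i(w)-\eta\|w'-w\|.\tag{12}$$

It follows that $V$ is $(1+\eta)$-Lipschitz. Take $w'=w-se_i$ in (12) and let $s\downarrow0$. Wherever $w_i>0$ and the partial derivative exists, we obtain

$$a_i(w)\ge\partial_iV(w)-\eta.\tag{13}$$

Let $\xi_1,\xi_2,\dots$ be independent, with $\xi_i$ uniform on $(0,2^{-i})$. The function

$$\Phi(w)=\mathbb E\,V(w+\xi)-v\|w\|$$

is continuous and nonnegative on the complete metric space $L$. By the variational principle of Ekeland (1974), there is $w^*\in L$ such that $\Phi(w)\ge\Phi(w^*)-\delta\|w-w^*\|$ for all $w\in L$. In particular, for all $i$ and all $s>0$,

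$$\mathbb E\,\frac{V(w^*+\xi+se_i)-V(w^*+\xi)}{s}\ge v-\delta.\tag{14}$$

A Lipschitz function of one variable is differentiable almost everywhere. By Fubini's theorem, all partial derivatives of $V$ therefore exist at $w^*+\xi$ almost surely. Bounded convergence in (14) gives $\mathbb E\,\partial_iV(w^*+\xi)\ge v-\delta$.

Consider the pairs $(\xi,Q)$ for which these derivatives exist and

$$u(Q,\nu_i)\ge\partial_iV(w^*+\xi)-\eta\quad\text{for all }i.$$

They form a Borel set. By (13), its section at almost every $\xi$ contains $r(P_{w^*+\xi})$. The Jankov–von Neumann theorem (Kechris (1995), 18.1) provides a measurable selection $Q(\xi)$ from the nonempty sections. Let $\mu$ be its law. Then

$$\int u_\mu\,d\nu_i=\mathbb E\,u(Q(\xi),\nu_i)\ge v-\eta-\delta\quad\text{for all }i.$$

Thus, under $P$, the conditional expectation of $u_\mu$ given the first $n$ outcomes is at least $v-\eta-\delta$ for every $n$. The martingale convergence theorem completes the proof. ■

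**Proof of Proposition 5(c).** We use the gap of Hausdorff (1936). It consists of sets $a_\alpha,b_\alpha\subset\mathbb N$, for $\alpha<\omega_1$, with three properties:

- both sequences increase modulo finite sets;
- each $a_\alpha\cap b_\alpha$ is finite;
- no set $c$ has $a_\alpha\setminus c$ and $b_\alpha\cap c$ finite for every $\alpha$.

Let $F_\alpha$ be the set of realizations that equal 1 at all but finitely many dates in $a_\alpha$, and equal 0 at all but finitely many dates in $b_\alpha$. These are nonempty $F_\sigma$ sets, and they decrease with $\alpha$.

Every $P$ gives probability 0 to some $F_\alpha$. We recall the classical argument. Otherwise $P(F_\alpha)$ is constant and positive from some $\alpha_0$ on, and $P'=P(\cdot\mid F_{\alpha_0})$ gives probability 1 to every $F_\alpha$. By bounded convergence, $P'(\omega_n=1)$ tends to 1 along each $a_\alpha$ and to 0 along each $b_\alpha$. Then $c=\{n\mid P'(\omega_n=1)>1/2\}$ violates the third property.

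Let $\alpha(P)$ be the least $\alpha$ with $P(F_\alpha)=0$, and put $t(P)=\Omega\setminus F_{\alpha(P)}$. This test passes the expert and has stable rejections.

Given $\mu$, form its center of gravity $\bar\mu=\int Q\,d\mu(Q)$, as in Dekel and Feinberg (2005), and let $\beta=\alpha(\bar\mu)$. For $\mu$-almost every $Q$ we have $Q(F_\beta)=0$. Hence $\alpha(Q)\le\beta$ and $F_\beta\cap t(Q)=\emptyset$. So $\mu$ fails with probability 1 on all of $F_\beta$, and $t$ cannot be manipulated. By Proposition 3, $t$ is not Borel. ■
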